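# On-demand, Spot, and Reserved: The Price of Fixed-Term Commitments in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud user with batch jobs can rent on-demand or spot instances, or can reserve instances for a fixed term. Menache, Shamir and Jain showed how to learn the best of $n$ policies for the first two options. They left reservations open, because these make the learner stateful. Standard switching-cost methods give regret $O(\sqrt{\tau T\log n})$ for term $\tau$ and horizon $T$. We show that the price of reservations is governed instead by the number $\kappa$ of times the benchmark policy changes its holdings, with renewals not counted. For jobs of lifetime at most $d$, we give a polynomial-time algorithm with expected regret

$$O\Big(\sqrt{dT\log n}+\tau\ell\sqrt{\kappa\log n}+\tau\ell^2\log n\Big),\qquad \ell=\log\Big(2+\frac{T}{\tau(\kappa+\log n)}\Big).$$

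Jobs and prices are arbitrary but fixed in advance, values and payments are bounded, and the policies are any online algorithms that the learner can simulate. The parameters are known and satisfy $2\le d\le\tau$, $T\ge2\tau\log_2n$ and $\kappa\le T/\tau$. When also $\kappa\ge\log_2n-1$, we prove a matching lower bound for all algorithms, including every logarithmic factor.

## 1 Introduction

This paper asks how much a cloud user must lose by not knowing in advance how to combine on-demand, spot and reserved instances. On-demand instances have a fixed price, and spot instances have a fluctuating one. Reserved instances are discounted, but must be paid for throughout a term of $\tau$ time slots, whether or not they are needed.

Menache, Shamir and Jain [12] treated the first two options as an online learning problem. Their algorithm selects a policy for each job and learns the outcome after the job ends. With one job per slot and lifetimes of $d$ slots, its regret against the best of $n$ policies is $O(\sqrt{dT\log n})$, with no statistical assumptions. They closed by asking how to include reserved instances. A reservation is shared among jobs and outlives them, so the payoff of a policy on a job now depends on earlier decisions.

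There is a generic answer. Moving from one policy to another costs $O(\tau)$, so learning with switching costs [6, 8, 10] yields regret $O(\sqrt{\tau T\log n})$. This replaces the lifetime of a job by the much longer lifetime of a contract. The lower bounds for delayed feedback, memory and batching [11, 14, 19] suggest that such a multiplicative penalty is unavoidable.

We show that it can be avoided unless the benchmark itself changes its holdings about once per term. Our bounds concern expected regret on inputs fixed in advance, in the bounded model of Section 2.

- **An algorithm (Theorem 1).** We attain the bound in the abstract against arbitrary stateful policies. If the benchmark keeps a fixed number of reserved instances, or changes that number $O(\log n)$ times, reservations add only $O(\tau\log n\,\log^2(T/\tau))$ to the rate of [12]. As $\kappa$ grows to $T/\tau$, the bound grows to $\sqrt{\tau T\log n}$.
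- **A matching lower bound (Theorem 2).** For $\kappa\ge\lfloor\log_2n\rfloor-1$, all three terms are necessary. This holds even for algorithms that buy any number of reservations at any time. In particular, the minimax regret against the two policies "always reserve" and "never reserve", with unit jobs, is $\Theta(\sqrt T+\tau\log^2(T/\tau))$.

The reason for the improvement is that all possible terms are windows on the same sequence of prices. A market can make the next term unpredictable for a user who renews in January. It has far less freedom if it must do so for every renewal date. We measure this constraint by a quadratic energy and build that energy into exponential weights. The lower bound comes from a recursive market that uses the remaining freedom at all time scales at once.

## 2 Background and System Model

**Problem setup.** Time is divided into slots $1,\dots,T$, which are also the billing periods. As in [12], a job has an arrival slot, a size, a parallelism bound, a due date and a nonnegative value. The value is credited in the slot in which the job completes, provided that it is on time. Every job is due within the $d$ slots that begin with its arrival slot.

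At the start of a slot, the user sees the new jobs and all earlier spot prices. It then assigns on-demand instances, spot instances (with bids) and reserved instances to the active jobs. We need only that a job's progress, and the nonnegative rent paid for it, are determined by its own allocations and by the prices. The *input* consists of the jobs and the spot prices. It is arbitrary, but does not depend on the user's actions or random choices.

**Reserved instances.** A reservation bought at the start of slot $s$ provides one instance in slots $s,\dots,s+\tau-1$. It costs a fixed fee in each of these slots and cannot be cancelled. The user's *holdings* are the number of reservations in force. Its *utility* is the value collected minus the rents and fees paid in slots $1,\dots,T$.

**Policies.** A policy is any deterministic online algorithm for this problem. The learner is given $n$ policies and can simulate each of them on the input seen so far. A *revision* of a policy is a slot $s\ge2$ in which its holdings differ from those in slot $s-1$. Renewing an expiring reservation is not a revision, and neither is changing bids or job assignments.

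The learner's *regret* against a policy is the utility of that policy, run from slot 1, minus the learner's utility.

**Scale.** We choose the unit of money so that two bounds hold. The jobs arriving in any $d$ consecutive slots have total value at most $d$. Each of the $n$ policies pays at most $1$ per slot.

**Parameters.** Throughout, the following integers are known to the learner and satisfy

$$n\ge2,\qquad k=\lfloor\log_2n\rfloor,\qquad 2\le d\le\tau,\qquad T\ge2\tau k,\qquad 0\le\kappa\le T/\tau. \tag{1}$$

We write

$$X=\frac{T}{\tau(\kappa+k)},\qquad \ell=\ln(2+X),\qquad \rho=\sqrt{dTk}+\tau\ell\sqrt{\kappa k}+\tau\ell^2k. \tag{2}$$

All implicit constants are absolute.

## 3 The Online Learning Algorithm

We first describe how the algorithm acts in the cloud. We then derive its update rule and prove its guarantee.

**Algorithm Overview.** Fix an integer $1\le m\le\tau/d$. Block $t=0,1,\dots$ consists of slots $\lfloor t\tau/m\rfloor+1,\dots,\lfloor(t+1)\tau/m\rfloor$. Its length is between $d$ and $b=\lceil\tau/m\rceil$, and any $m$ consecutive blocks form exactly one term. The horizon meets $N=\lceil Tm/\tau\rceil$ blocks.

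At the start of block $t$, the algorithm computes two distributions $x_t,z_t$ over the policies, as deterministic functions of the past input. One initial coin decides which sequence it will use.

*Renewal mode, with probability $\varepsilon$.* Draw $\theta$ uniformly from $\{0,\dots,m-1\}$ and wait until block $\theta$. At the start of each block $t\equiv\theta\pmod m$, draw a policy from $x_t$ for the coming term. Buy as many reservations as that policy holds in that slot. A *run* is a maximal period with the same policy. Give each job that arrives during the run the allocations that the simulated policy gives it. In any slot in which the actual holdings differ from the policy's, rent nothing and abandon all active jobs.

*Imitation mode, with probability $1-\varepsilon$.* At the start of every block $t$, draw a policy from $z_t$. During a run, make exactly the reservation purchases that the policy makes. After $\tau$ slots of the run, the algorithm owns every reservation that the policy owns. It serves the jobs that arrive from then on as the policy does.

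In both modes, jobs still active at the end of a run are abandoned. Successive draws are maximally coupled, so the probability of a change equals the total variation distance between their distributions.

Renewal mode benefits from a renewal date that the input does not know, but it suffers when its policy makes a revision. Imitation mode follows revisions for free, but pays more to change policy.

**Derivation of the Algorithm.** We reduce the choice of $x_t,z_t$ to a game on three sequences $P_t,Q_t,R_t\in\mathbb R^n$. Call them *admissible* if they vanish for $t\le0$ and, for all $t$ and $i$,

$$|P_{t+1}(i)-P_t(i)|\le1,\qquad 0\le R_{t+1}(i)-R_t(i)\le1,\qquad |Q_t(i)-P_t(i)|\le m. \tag{3}$$

In round $t=0,\dots,N-1$, the learner knows the entries of index at most $t-1$. It picks $x_t,z_t$ and eventually earns

$$f_t=\frac{\varepsilon}{m}\langle x_t,D_t\rangle+(1-\varepsilon)\langle z_t,G_t\rangle,$$

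where $D_t=P_{t+m}-P_t$ and $G_t=(Q+R)_{t+1}-(Q+R)_t$.

We now express the cloud problem in these terms. Let $C_t(i)$ be the utility of policy $i$ before block $t$. Call block $t$ *unsettled* for $i$ if that policy makes a revision in one of the blocks $t-m,\dots,t$. Let $W_t(i)$ count its unsettled blocks before block $t$. Keep $C_t$ and $W_t$ constant for $t\ge N$.

Let $a_t(i)=1$ if $m\le t<N$ and $x_{t-m}(i)>x_t(i)$. Let $a'_t(i)=1$ if $1\le t<N$ and $z_{t-1}(i)>z_t(i)$. Otherwise these indicators are zero. Define

$$P_t=\frac{C_t-4bW_t-d\,a_t}{6b},\qquad Q_t=\frac{C_t-4bW_t-4\tau a'_t}{6b},\qquad R_t=\frac23W_t. \tag{4}$$

The entries of index at most $t-1$ are known at the start of block $t$.

**Lemma 1.** *The sequences (4) are admissible, and the algorithm's expected utility is at least $6b\sum_{t=0}^{N-1}f_t-4\tau$.*

*Proof.* In one block a policy pays at most $b$. The jobs it completes there arrived within $b+d-1$ slots, so their value is at most $b+2d\le3b$. Hence the increments of $C$ lie in $[-b,3b]$. Together with $d\le b$ and $\tau\le mb$, this gives (3).

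Consider renewal mode. The algorithm pays at most $1$ per slot. In a block that is unsettled for its current policy, it therefore falls short of that policy by at most $4b$.

In any other block, its holdings equal the policy's. They also do so in the preceding block, if that block belongs to the same run. The algorithm thus pays no more than the policy and completes the same jobs, except for jobs that arrived before the run. These exceptions are worth at most $d$ per run.

The probability of changing policy at a renewal in block $t\ge m$ is $\langle a_t,x_{t-m}-x_t\rangle$, and

$$\sum_{t=m}^{N-1}\langle a_t,x_{t-m}-x_t\rangle=\sum_{t=0}^{N-1}\langle x_t,a_{t+m}-a_t\rangle.$$

Averaging over $\theta$, the expected utility in this mode is at least

$$\frac1m\sum_{t=0}^{N-1}\big\langle x_t,\,(C-4bW-da)_{t+m}-(C-4bW-da)_t\big\rangle-d=\frac{6b}{m}\sum_{t=0}^{N-1}\langle x_t,D_t\rangle-d.$$

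In imitation mode, charge each reservation to the run in which it was bought. A run loses at most $\tau$ in fees that fall due after it ends. The jobs that the policy completes during the run and the algorithm misses arrive within $\tau+d-1$ slots, and are worth at most $3\tau$. So each run loses at most $4\tau$ relative to its policy.

The expected number of runs is $1+\sum_t\langle z_t,a'_{t+1}-a'_t\rangle$. The expected utility in this mode is therefore at least $6b\sum_t\langle z_t,G_t\rangle-4\tau$. Averaging the two modes proves the lemma. ∎

It remains to play the game. For a step size $\eta$, set

$$L=1+\ln m,\qquad 0<\eta\le\frac1{224\,mL^2},\qquad \lambda=16\eta L,\qquad \varepsilon=7\lambda mL\le\frac12. \tag{5}$$

The *state* of policy $i$ is

$$\sigma_t(i)=\big(P_t(i),\dots,P_{t+m-1}(i);\,Q_t(i);\,R_t(i)\big).$$

It includes entries that the learner has not yet seen. For a vector $\sigma=(p_0,\dots,p_{m-1};q;r)$, let $\bar p$ be the mean of the $p_u$. Define a linear *score* $A$, a linear *anchor* $B$, and a nonnegative quadratic *energy* $\mathcal E$:

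$$A(\sigma)=(1-\varepsilon)q+\varepsilon\bar p+(1-2\varepsilon)r,\qquad B(\sigma)=p_0+(1-2\varepsilon)r,$$

$$\mathcal E(\sigma)=(q-\bar p)^2+V(p),\qquad V(p)=\sum_{0\le u<v<m}w_{v-u}(p_v-p_u)^2,\qquad w_j=\frac1{j^2}+\frac1{(m-j)^2}.$$

On admissible states, $|A-B|\le m$. Our potential is a soft maximum over *pairs* of policies:

$$F_t(i,j)=A\Big(\frac{\sigma_t(i)+\sigma_t(j)}2\Big)-\lambda\,\mathcal E\Big(\frac{\sigma_t(i)-\sigma_t(j)}2\Big),\qquad \Phi_t=\frac1\eta\ln\sum_{i,j}e^{\eta F_t(i,j)}.$$

The energy vanishes when $i=j$, so

$$\max_iA(\sigma_t(i))\le\Phi_t\le\max_iA(\sigma_t(i))+\frac{2\ln n}\eta. \tag{6}$$

In round $t$, let $\Gamma_t$ be the compact polytope of admissible continuations of the known entries up to index $t+m$. The anchors $B(\sigma_{t-1}(i))$ are known. Let $\omega$ be the distribution with $\omega_i\propto\exp(\eta B(\sigma_{t-1}(i))/2)$, and put

$$\Psi_t=8\eta\operatorname{Var}_{i\sim\omega}\big[B(\sigma_{t+1}(i))-B(\sigma_{t-1}(i))\big].$$

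The bracket lies in $[-2,4]$, so $0\le\Psi_t\le72\eta$. For fixed choices of the learner, the earnings $f_0,\dots,f_t$ are affine functions on $\Gamma_t$.

> **ALGORITHM 1: Learning with Fixed-Term Reservations**
>
> **Input:** $n$ policies; parameters $m$ and $\eta$.
>
> Select renewal mode with probability $\varepsilon$, and imitation mode otherwise.
>
> **For** $t=0,\dots,N-1$:
>
> 1. Simulate the policies to obtain the entries (4) of index at most $t-1$.
> 2. Choose distributions $(x_t,z_t)$ that minimize $\max_{\Gamma_t}\big[\Phi_{t+1}-\Psi_t-\sum_{u\le t}f_u\big]$.
> 3. Act during block $t$ as the selected mode prescribes.

**Theoretical Guarantees.**

**Theorem 1.** *In the model of Section 2, under (1), run Algorithm 1 with*

$$m=\max\{1,\lfloor\min(\tau/d,X)\rfloor\},\qquad \eta=\min\Big\{\frac1{224\,mL^2},\ \sqrt{\frac{k}{N+\kappa m^2L^2}}\Big\}.$$

*On every input, its expected regret is $O(\rho)$ against each of the $n$ policies that makes at most $\kappa$ revisions on that input. If $\kappa=\lfloor T/\tau\rfloor$, the bound holds against all $n$ policies, however many revisions they make.*

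The proof rests on three properties of the energy. The last two each contribute one factor of $L$ to the final bound.

**Lemma 2.** *Let $p_0,\dots,p_m$ have increments of absolute value at most $1$, and let $|q-p_0|\le m$ and $|q'-p_1|\le m$. Put $\sigma=(p_0,\dots,p_{m-1};q;r)$ and $\sigma'=(p_1,\dots,p_m;q';r')$. Then*

*(a) $\mathcal E(\sigma)\le4m^2L$;*

*(b) $|\mathcal E(\sigma')-\mathcal E(\sigma)|\le7L|p_m-p_0|+3m|q'-q|$.*

*Moreover, every vector $\delta\in\mathbb R^{m+2}$ satisfies*

*(c) $(A(\delta)-B(\delta))^2\le L\,\mathcal E(\delta)$.*

*Proof.* (a) We have $|q-\bar p|\le3m/2$ and $V(p)\le\sum_{j=1}^{m-1}(m-j)j^2w_j\le m^2/2+m^2L$.

(b) Pairs within $p_1,\dots,p_{m-1}$ cancel. Since $w_j=w_{m-j}$, the change in $V$ is

$$\sum_{j=1}^{m-1}w_j\big[(p_m-p_j)^2-(p_j-p_0)^2\big]=(p_m-p_0)\sum_{j=1}^{m-1}\frac{2(p_m-p_{m-j})-2(p_j-p_0)}{j^2}.$$

Its absolute value is at most $4L|p_m-p_0|$. The mean $\bar p$ changes by $(p_m-p_0)/m$. Hence $(q-\bar p)^2$ changes by at most $3m|q'-q|+3|p_m-p_0|$.

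(c) Now write $\delta=(p_0,\dots,p_{m-1};q;r)$. Telescoping the running means gives

$$\bar p-p_0=\sum_{0\le u<v<m}\frac{p_v-p_u}{v(v+1)}.$$

By Cauchy–Schwarz and $w_j\ge j^{-2}$,

$$(\bar p-p_0)^2\le V(p)\sum_{u<v}\frac{(v-u)^2}{v^2(v+1)^2}\le V(p)\sum_{v=1}^{m-1}\frac1{v+1}\le V(p)\ln m.$$

Finally, $A-B=(1-\varepsilon)(q-\bar p)+(\bar p-p_0)$. Its absolute value is at most $|q-\bar p|+\sqrt{V(p)\ln m}\le\sqrt{L\,\mathcal E(\delta)}$. ∎

The next lemma says that the potential grows by no more than a learner with foresight could earn.

**Lemma 3.** *For admissible sequences,*

$$\Phi_{t+1}-\Phi_t\le\frac\varepsilon m\max_iD_t(i)+(1-\varepsilon)\max_iG_t(i).$$

*Proof.* Write $D_i=D_t(i)$, $G_i=G_t(i)$ and $r_i=R_{t+1}(i)-R_t(i)\ge0$. The score of policy $i$ changes by $(1-\varepsilon)G_i+\varepsilon D_i/m-\varepsilon r_i$.

Half the difference of two admissible state sequences satisfies the hypotheses of Lemma 2. The increment of $Q(i)$ is $G_i-r_i$. Also $7\lambda L=\varepsilon/m$ and $3\lambda m\le\varepsilon$. By Lemma 2(b), the energy term of $F(i,j)$ therefore changes by at most

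$$\frac{\varepsilon}{2m}|D_i-D_j|+\frac\varepsilon2\big(|G_i-G_j|+r_i+r_j\big).$$

When we add the change in the average score, the terms $r_i,r_j$ cancel. Using $\varepsilon\le1-\varepsilon$, we obtain

$$F_{t+1}(i,j)-F_t(i,j)\le\frac\varepsilon m\max(D_i,D_j)+(1-\varepsilon)\max(G_i,G_j).$$

This holds for every pair, and the lemma follows. ∎

A soft maximum is convex, which is ordinarily what makes foresight valuable. The energy cancels this convexity for the whole unseen term, leaving only the two steps accounted for by $\Psi_t$.

**Lemma 4.** *The function $\Phi_{t+1}-\Psi_t$ is concave on $\Gamma_t$.*

*Proof.* Fix a point of $\Gamma_t$, and let $\mu$ be the distribution on pairs with $\mu_{ij}\propto e^{\eta F_{t+1}(i,j)}$. We have $|A(\sigma_{t+1}(i))-B(\sigma_{t-1}(i))|\le m+4\le5m$. By Lemma 2(a), the exponent $\eta F_{t+1}(i,j)$ differs from the exponent defining $\omega_i\omega_j$ by at most

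$$5\eta m+64(\eta mL)^2<0.03.$$

Consequently

$$\tfrac12\,\omega_i\omega_j\le\mu_{ij}\le2\,\omega_i\omega_j. \tag{7}$$

Differentiate along a line in $\Gamma_t$ on which $\sigma_{t+1}(i)$ has velocity $\delta_i$. Put

$$\delta_{ij}=\frac{\delta_i-\delta_j}2,\qquad \alpha_i=A(\delta_i),\qquad \beta_i=B(\delta_i),\qquad \bar{\mathcal E}=\mathbb E_\mu\,\mathcal E(\delta_{ij}).$$

Then

$$\Phi_{t+1}''=\eta\operatorname{Var}_\mu(F_{t+1}')-2\lambda\bar{\mathcal E},\qquad \Psi_t''=16\eta\operatorname{Var}_\omega(\beta).$$

The score contributes $(\alpha_i+\alpha_j)/2$ to $F_{t+1}'(i,j)$. Under $\omega\otimes\omega$, the variance of this half-sum equals the second moment of the half-difference $A(\delta_{ij})$. Apply (7) twice, then Lemma 2(c), and then (7) again:

$$\operatorname{Var}_\mu\Big(\frac{\alpha_i+\alpha_j}2\Big)\le4\,\mathbb E_\mu A(\delta_{ij})^2\le8L\bar{\mathcal E}+8\,\mathbb E_\mu B(\delta_{ij})^2\le8L\bar{\mathcal E}+8\operatorname{Var}_\omega(\beta).$$

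By Cauchy–Schwarz for the quadratic form $\mathcal E$ and Lemma 2(a), the energy's contribution to $F'_{t+1}(i,j)$ has square at most $16\lambda^2m^2L\,\mathcal E(\delta_{ij})$. The variance of a sum of two terms is at most twice the sum of their variances. Hence

$$\Phi_{t+1}''-\Psi_t''\le\big(16\eta L+32\eta\lambda^2m^2L-2\lambda\big)\bar{\mathcal E}=\lambda\big(512(\eta mL)^2-1\big)\bar{\mathcal E}\le0.\qquad∎$$

*Proof of Theorem 1.* Let $U_t=\max_{\Gamma_t}\big[\Phi_t-\sum_{u<t}f_u\big]$. By (6), $U_0\le m+2\ln n/\eta$.

The objective in step 2 is continuous, affine in $(x_t,z_t)$, and concave on $\Gamma_t$ by Lemma 4. Both domains are compact and convex. The minimax theorem [16] therefore lets us exchange the minimum and the maximum. The optimal value is

$$\max_{\Gamma_t}\Big[\Phi_{t+1}-\Psi_t-\sum_{u<t}f_u-\frac\varepsilon m\max_iD_t(i)-(1-\varepsilon)\max_iG_t(i)\Big]\le U_t,$$

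by Lemma 3 and $\Psi_t\ge0$. Every continuation in $\Gamma_{t+1}$ truncates to one in $\Gamma_t$, and $\Psi_t\le72\eta$. Thus $U_{t+1}\le U_t+72\eta$.

The actual sequences give a point of $\Gamma_N$. By (6) and $|A-B|\le m$, for every $i$,

$$\sum_{t<N}f_t\ge P_N(i)+(1-2\varepsilon)R_N(i)-2m-\frac{2\ln n}\eta-72\eta N. \tag{8}$$

This holds for all admissible sequences, so it does not matter that (4) depends on the learner's distributions.

A policy with at most $\kappa$ revisions has at most $\kappa(m+1)$ unsettled blocks, so $R_N(i)\le2\kappa m$. If $\kappa=\lfloor T/\tau\rfloor$, then $m=1$ and $R_N(i)\le N\le2\kappa$ for every policy. Moreover, $6b(P_N(i)+R_N(i))=C_N(i)$ is the policy's total utility. By Lemma 1, (8) and $\varepsilon=112\eta mL^2$, the expected regret is

$$O\Big(\tau+\frac\tau m\Big[\frac k\eta+\eta\big(N+\kappa m^2L^2\big)\Big]\Big)=O\Big(\sqrt{\tau Tk/m}+\tau L\sqrt{\kappa k}+\tau L^2k\Big).$$

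Finally, $L=O(\ell)$ and $m\ge\frac12\min(\tau/d,X)$. The first term is therefore at most $\sqrt{2dTk}+\tau\sqrt{2(\kappa+k)k}$, and the total is $O(\rho)$. ∎

**Running time.** Step 2 is a convex–concave saddle-point problem with $O(nm)$ variables and explicit linear constraints. Solving it to additive accuracy $\eta$ only changes $72$ to $73$ in (8). Standard convex programming thus implements the algorithm in time polynomial in $n$ and $T$, apart from simulating the policies.

## 4 Lower Bounds

We evaluate the algorithm against the best guarantee that any algorithm could have.

**Theorem 2.** *Assume (1) and $\kappa\ge k-1$. Let the on-demand price be $1$ and the reservation fee $1/2$ per slot. There are $n$ policies, each making at most $\kappa$ revisions, with the following property. For every randomized online algorithm, some input obeying the bounds of Section 2 forces expected regret $\Omega(\rho)$ against the best of these policies.*

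It suffices to force each term of $\rho$ separately. Each construction is a random input with $k$ phases, together with a *baseline* policy that no online algorithm beats in expectation. For every subset of the phases, one policy follows a specified *alternative* in those phases and the baseline in the others. There are $2^k\le n$ such policies, and we add duplicates if needed.

The best policy uses the alternative exactly where it pays. The expected regret is therefore at least

$$\sum_{\text{phases}}\mathbb E\,(\text{gain of the alternative over the baseline})_+. \tag{9}$$

Some fixed input then attains this bound.

### 4.1 The cost of job lifetimes

Let $d'=\lfloor d/2\rfloor$. Each phase has $J=\lfloor T/(2d'k)\rfloor\ge1$ epochs of $2d'$ slots. An epoch begins with one job of size $d'$, value $d'$ and parallelism $1$, due at the end of the epoch. The spot price is $1/4$ in the first half and $(1+\xi)/4$ in the second, where $\xi$ is a fresh random sign.

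No instance type is cheaper than spot. An algorithm that does $w\le d'$ units of work in the first half thus earns at most

$$d'-\frac w4-\frac{(d'-w)(1+\xi)}4$$

from the job, whether or not it finishes. Since $w$ is independent of $\xi$, this has mean $3d'/4$.

The baseline runs the job in the first half and earns exactly $3d'/4$. The alternative runs it in the second half and gains $-\xi d'/4$ over the baseline. By (9), the regret is $\Omega(kd'\sqrt J)=\Omega(\sqrt{dTk})$.

### 4.2 Markets in which no reservation is favorable

From now on, each slot has one job of size $1$ and value $1$, due in that slot. The spot price in slot $s$ is $(1+g_s)/2$, with $|g_s|\le1$. The baseline always uses spot, with bid $1$.

An algorithm holding $\nu$ reservations in slot $s$ gains at most $\nu g_s/2$ over the baseline. This is clear for $\nu=0$. For $\nu\ge1$, the gain is at most $(1+g_s-\nu)/2\le\nu g_s/2$. Holding and using one reservation gains exactly $g_s/2$.

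We generate prices from random *profiles* $Y_s:\mathbb Z_\tau\to\mathbb R$, starting with $Y_0=0$. Call $s\bmod\tau$ the *clock*. We require:

1. Neighboring values of $Y_s$ on the circle $\mathbb Z_\tau$ differ by at most $1$.
2. The update at time $s$ vanishes at the clock: $Y_s(s)=Y_{s-1}(s)$.
3. For each fixed position $\theta$, the sequence $Y_s(\theta)$ is a supermartingale with respect to the history of the construction.

By time $T$, our profiles will have become a constant function and stopped changing. Set $S_s=Y_s(s)$ and $g_s=S_s-S_{s-1}$.

**Lemma 5.** *These prices satisfy $|g_s|\le1$, and no online algorithm beats the baseline in expectation.*

*Proof.* By conditions 1 and 2, $g_s=Y_{s-1}(s)-Y_{s-1}(s-1)\in[-1,1]$. An algorithm's gain is at most the sum, over its reservations, of half the total of $g$ during the reservation. As $g$ vanishes after $T$, a purchase in slot $s$ contributes

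$$\tfrac12(S_{s-1+\tau}-S_{s-1})=\tfrac12\big(Y_{s-1+\tau}(s-1)-Y_{s-1}(s-1)\big).$$

By condition 3, this has nonpositive mean given the information available at the purchase. ∎

We build the profiles from independent *cycles*. A cycle starts from a constant profile at a time divisible by $\tau$, and lasts a whole number of terms. Its last term has just one update. When the clock reaches a minimum point of the profile, the entire profile is lowered to that minimum. This respects conditions 1–3.

Let $\Delta$ be the change in $S$ over the cycle, and let $\Delta^\circ$ be its change over all terms but the last. With $J$ cycles per phase, we use two alternatives.

- *Hold:* keep one reservation throughout the phase. This gains $\frac12\sum\Delta$, and each policy makes at most $k-1$ revisions.
- *Pause:* keep one reservation except in the last term of each cycle. This gains $\frac12\sum\Delta^\circ$, and each policy makes at most $2kJ$ revisions.

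After the last phase, $g=0$ and the policies keep their holdings unchanged.

**A short cycle.** Let $\phi(\theta)$ be half the distance from $\theta$ to $0$ on the circle. Its maximum is $\phi^*\ge\tau/6$. Take independent random signs $\xi,\xi'$. In the first term, add $\xi(\phi-\phi^*)$ when the clock is at $\lfloor\tau/2\rfloor$, and add $\xi'\phi$ when it returns to $0$. The second term is the last. Conditions 1–3 hold, $\Delta^\circ=-\xi\phi^*$, and $\Delta=\phi^*$ when $(\xi,\xi')=(-1,1)$.

Hold with $J=1$ takes $2\tau k\le T$ slots and forces regret $\Omega(\tau k)$. If $\kappa\ge2k$, Pause with $J=\lfloor\kappa/(2k)\rfloor$ takes at most $\kappa\tau\le T$ slots and forces $\Omega(k\tau\sqrt J)$. In all cases we can therefore force

$$\Omega\big(\tau k+\tau\sqrt{\kappa k}\big). \tag{10}$$

### 4.3 A market with many time scales

To obtain the logarithms, we need a cycle whose fluctuation is much larger than its downward drift. We let each coin move the profile at many scales simultaneously. The downward moves needed at small scales also carry out those needed at large scales.

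**Lemma 6.** *Let $K\ge1$ be an integer with $\tau\ge2\cdot8^K$. Put $\gamma=\lfloor\tau/(2\cdot8^K)\rfloor$ and $H=8^K\gamma\ge\tau/4$. There is a cycle of $64^K+1$ terms with*

$$\Delta^\circ=-\gamma M,\qquad \Delta=-\gamma M-H,\qquad M=\sum_{i=1}^{64^K}\xi_i\chi_i.$$

*Here the $\xi_i$ are fresh random signs, $\chi_i\in\{0,\dots,K\}$ is determined before $\xi_i$ is drawn, and $\sum_i\mathbb E\chi_i\ge K64^K/100$.*

*Proof.* **Geometry.** The lattice of mesh $h$ has vertices $(uh,vh)$, with $u,v$ integers and $u+v$ even. Edges of slope $\pm1$ join adjacent rows, and horizontal edges of length $2h$ join neighbors in a row. The faces are triangles of area $h^2$, pointing up or down. A *level-$j$ triangle* is a face at mesh $8^j$. For $j\ge1$, it is a union of $64$ triangles of level $j-1$.

A *path* is the graph of a function made of lattice edges. Suppose one path lies above another with the same endpoints. We can pass from the first to the second by deleting the triangles between them one at a time. Take the rows from top to bottom, and in each row take the downward triangles first. When a triangle's turn comes, its upper neighbors are gone, so its upper boundary lies on the current path.

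**Construction.** We maintain a number $M$, initially $0$, and a piecewise linear function $Z$ supported in $[0,2\cdot8^K]$, initially $0$. Relative to its starting constant, the profile is

$$Y(\theta)=\gamma\big(Z(\theta/\gamma)-M\big),\qquad 0\le\theta\le\tau.$$

The procedure Delete takes a triangle whose upper boundary lies on the graph of $Z$, and replaces that boundary by the lower one. Enclosing calls may meanwhile shift this whole piece of the graph vertically, so each call uses coordinates relative to its own endpoints.

At level $j\ge1$, with $h=8^{j-1}$, Delete does the following.

1. Choose six consecutive horizontal edges $e_1,\dots,e_6$ of mesh $h$. In an upward triangle, take the cross-section at height $2h$ above the base. In a downward triangle, take the first six of the seven edges at depth $h$. Recursively delete all subtriangles above this cross-section, except the upward one standing on $e_2$. Call that one *marked*.
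2. Let $\psi$ be piecewise linear, with values $0,1,1,0,-1,-1,0$ at the seven successive endpoints of these edges, and zero outside them. Open a *tilt* with shape $\psi$ and amplitude $a=0$. Whenever $a$ changes, the same multiple of $\psi$ is added to $Z$. Recursively delete the marked triangle.
3. Close the tilt by moving $a$ to $\pm2h$ with probabilities $\frac12\big(1\pm\frac{a}{2h}\big)$. This move has mean zero.
4. Recursively delete all level-$(j-1)$ triangles between the current graph and the lower boundary.

A call at level $0$ takes one term. Let $x$ be the midpoint of its interval. When the clock reaches $\gamma x$, draw a sign $\xi$. Add $\xi$ to the amplitude of every open tilt that has $|a|<2h$ for its own mesh $h$. If there are $\chi$ such tilts, add $\xi\chi$ to $M$. When the clock returns to $0$, remove the triangle by lowering $Z(x)$ by $1$. Any closing move that is now due is made at that same time.

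The cycle applies Delete to the downward level-$K$ triangle below $[0,2\cdot8^K]$, and then has its last term.

**Validity.** While a tilt is open, all deeper calls take place over $e_2$, where $\psi=1$. The tilt therefore shifts them rigidly. It changes slopes only on $e_1,e_3,e_4,e_6$, from $0$ to $\pm a/(2h)$. Hence $Z$ is always $1$-Lipschitz, which gives condition 1.

After step 3, the graph is again a path of mesh $h$, because $a=\pm2h$. It lies on or above the lower boundary. For an upward triangle, this holds because the cross-section was at height $2h$. For a downward triangle, it holds for every $1$-Lipschitz graph with the same endpoints. Step 4 is thus well defined.

A coin update has mean zero at every position. It vanishes at the clock $\gamma x$, because all open tilts have $\psi(x)=1$. Closing moves have mean zero, and removals only lower the profile. Both vanish at position $0$, where the clock then stands. Conditions 2 and 3 follow.

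When Delete returns, $Z(0)=0$ and $\min Z=-8^K$. This gives the formulas for $\Delta^\circ$ and $\Delta$.

**Counting.** Since $\int\psi=0$, tilts preserve area. Each call at level $j\ge1$ therefore makes exactly $64$ recursive calls. There are $64^{K-j}$ calls at level $j$, and $64^K$ coins in total. At most one tilt per level is open at a time, so $\chi\le K$.

A tilt of mesh $h=8^{j-1}$ stays open for exactly $h^2$ coins. Before each of them, its amplitude is a stopped simple random walk with $\mathbb Ea^2\le h^2$. So $|a|=2h$ with probability at most $1/4$. Each of the $K$ levels thus contributes at least

$$64^{K-j}\cdot\tfrac34\cdot64^{j-1}\ge64^K/100$$

to $\sum_i\mathbb E\chi_i$. ∎

*Proof of Theorem 2.* Let $M^*$ be the sum of the variables $M$ over $J$ cycles from Lemma 6. It is the final value of a martingale with $N^*=J64^K$ conditionally symmetric increments, each bounded by $K$. By Jensen's inequality,

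$$\mathbb E(M^*)^2=\sum_i\mathbb E\chi_i^2\ge10^{-4}K^2N^*.$$

Step $i+1$ increases the fourth moment by at most $(6i+1)K^4$, so $\mathbb E(M^*)^4\le3K^4(N^*)^2$. Hölder's inequality gives

$$\mathbb E|M^*|\ge\frac{\big(\mathbb E(M^*)^2\big)^{3/2}}{\big(\mathbb E(M^*)^4\big)^{1/2}}.$$

Since $M^*$ has mean zero, it follows with $c=10^{-6}/4$ that

$$\mathbb E\Big(\sum\Delta^\circ\Big)_+\ge cKH\sqrt J,\qquad \mathbb E\Big(\sum\Delta\Big)_+\ge cKH\sqrt J-JH. \tag{11}$$

Let $X_0$ be a sufficiently large absolute constant. There are three cases.

*Case 1: $X\le X_0$.* Then $\ell=O(1)$, and Section 4.1 together with (10) proves the theorem.

*Case 2: $X>X_0$ and $\tau\le\sqrt X$.* Then $\sqrt{Tk}\ge\tau X^{1/4}\sqrt{(\kappa+k)k}$. Since $\ell^2=O(X^{1/4})$, we have $\rho=O(\sqrt{dTk})$, and Section 4.1 suffices.

*Case 3: $X>X_0$ and $\tau>\sqrt X$.* Take $K=\lfloor\log_{256}X\rfloor=\Theta(\ell)$. The choice of $X_0$ ensures $K\ge2/c$. Lemma 6 applies because $2\cdot8^K\le\sqrt X<\tau$. Since $K^2(64^K+1)\le X$, the horizon has room for $(\kappa+k)K^2$ cycles.

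Use Hold with $J=\lfloor(cK/2)^2\rfloor$. The second bound in (11) is then at least $JH$, so (9) gives regret $\Omega(\tau\ell^2k)$. If $\kappa<2k$, this also dominates $\tau\ell\sqrt{\kappa k}$.

If $\kappa\ge2k$, we may instead use Pause with $J=\lfloor\kappa/(2k)\rfloor$. The first bound in (11) gives regret $\Omega(kKH\sqrt J)=\Omega(\tau\ell\sqrt{\kappa k})$. Section 4.1 supplies the remaining term. ∎

The two theorems also answer a question about stochastic processes. Suppose a process with bounded increments has nonpositive drift over every window of length $\tau$. Sampling it once per window bounds its expected positive part by $O(\sqrt{\tau T})$. The true order is smaller.

**Corollary 3.** *Let $\tau\ge2$ and $T\ge2\tau$. Consider adapted processes with $S_0=0$, $|S_s-S_{s-1}|\le1$, and $\mathbb E[S_{s+\tau}\mid\mathcal F_s]\le S_s$ for all $s$. The supremum of $\mathbb E(S_T)_+$ over these processes is $\Theta(\sqrt T+\tau\ln^2(T/\tau))$. The minimax regret against "always reserve" and "never reserve" in the unit-job market of Section 4.2 has the same order.*

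*Proof.* Theorem 1 with $n=d=2$ and $\kappa=0$ gives the upper bound on regret. Now use the increments of $S$ as $g$. The better policy gains $(S_T)_+/2$ over the baseline. Algorithm 1 holds at most one reservation at a time here. By the argument of Lemma 5, its expected gain is at most $\tau/2$, which allows for one reservation cut off by the horizon. This gives the upper bound on $\mathbb E(S_T)_+$.

For both lower bounds, a simple random walk gives $\Omega(\sqrt T)$, since no algorithm gains on it in expectation. The Hold constructions with $k=1$ and $\kappa=0$ give the second term in Cases 1 and 3 above. In Case 2 the first term dominates. ∎

## 5 Related literature

Our job model and benchmark come from Menache, Shamir and Jain [12]. Their guarantee holds with high probability, while ours is in expectation. Wu, Loiseau and Hyytiä [20] design further policies for this framework, including policies for self-owned machines. Bhuyan et al. [3] study competitive ratios for a deadline job on spot and on-demand instances.

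Reservations have mostly been studied through competitive analysis, as in the parking permit problem [13] and the optimal ratios of Wang, Li and Liang [18]. Those results compare with the offline optimum, but lose a constant factor and so do not give vanishing average regret. Staggering expiry dates is an established practice known as laddering [17]. Our renewal mode can be viewed as one randomly chosen rung of a ladder.

Learning with switching costs [8, 10], losses with memory [2], and chasing stateful policies [6] provide the general tools for stateful learning. Imitation mode uses their idea of catching up with a simulated policy. Multiplicative lower bounds are known for delays [19], for general losses with memory [11], and for update times known to the adversary [14]. They do not apply here, since a reservation acts uniformly over its term and the learner chooses its starting date.

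The closest precedent that we know for an additive penalty is due to Altschuler and Talwar [1]. With a budget of $T/\tau$ switches, they obtain regret $\sqrt{T\log n}+\tau\log n$ up to logarithmic factors. Their learner may switch at any moment, including several times in quick succession, which a fixed term forbids. Their benchmark is a fixed action.

Several of our tools have earlier origins. The soft maximum is the usual potential for exponential weights [5]. Deriving an algorithm from a potential by solving one minimax problem per round follows the relaxation and Burkholder methods [7, 15]. Absorbing switching costs into a perturbed payoff path, as in (4), is analogous to the use of shadow prices for transaction costs [9]. The form $V$ is a discrete squared $H^{1/2}$ seminorm on a circle, and Lemma 2(c) is a version of the discrete Sobolev inequality used in domain decomposition [4]. To our knowledge, the pair potential, the dependence on revisions, and the market of Section 4.3 are new.

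## 6 Conclusion

We have extended regret-minimizing resource allocation to reserved instances. For bounded inputs fixed in advance and parameters satisfying (1), the minimax expected regret is $\Theta(\rho)$ whenever $\kappa\ge\lfloor\log_2n\rfloor-1$. When the benchmark seldom revises its holdings, the length of the contract enters additively, up to a squared logarithm that cannot be removed.

Our results concern rates. We have not optimized the constants or run experiments. For $\kappa<\lfloor\log_2n\rfloor-1$ the upper bound still holds, but we have not shown that its dependence on $n$ is optimal. Other open directions are high-probability guarantees, adapting to an unknown $\kappa$, and contracts of several different lengths.
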